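# Tails and Moments of Additive Arithmetic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an arbitrary real additive arithmetic function, and let $N$ be uniformly distributed on the positive integers up to $x$. We determine the tail of the distance from $f(N)$ to its median, at every level, up to a constant factor and a constant dilation. We also determine the centered $L_p$ norms of $f(N)$, $p\ge2$, by a formula of Latała's type. All constants are absolute. The same results are proved for $y$-smooth integers when $y\ge(\log x)^{1+\delta}$, with constants depending only on $\delta>0$.

## 1. Introduction

For independent symmetric random variables $(X_n)$ and $p\ge2$, Latała (1997) showed that
$$\Big\|\sum X_n\Big\|_p\approx\inf\Big\{t>0:\prod_n\mathbb E|1+X_n/t|^p\le e^p\Big\},\tag{1.1}$$
with absolute constants. Hitczenko and Montgomery-Smith (1998) turned this into two-sided tail bounds. Thus the size of an independent sum, at every probability level, can be read off from the laws of its terms. Later work has treated polynomials in independent variables (see e.g. Meller (2026)). Here we consider a classical sum whose terms are dependent.

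A function $f$ on the positive integers is *additive* if $f(mn)=f(m)+f(n)$ for coprime $m,n$. Let $N$ be uniform on the positive integers up to $x$, and let $D_q$ be the largest power of the prime $q$ dividing $N$. Then $f(N)=\sum_qf(D_q)$. The Turán–Kubilius inequality bounds the variance of this sum from above as if its terms were independent. Elliott (1980) obtained the analogue for other moments, and Ruzsa (1984) for tails. These bounds cannot be reversed, as $f=\log$ shows. Ruzsa (1983) found that for the variance this is the only obstruction:
$$\operatorname{Var}f(N)\approx\inf_\lambda\Big\{\lambda^2+\sum_{q^k\le x}q^{-k}\big(f(q^k)-\lambda\log q^k\big)^2\Big\}.\tag{1.2}$$
Hildebrand (1983) extended (1.2) to $p$th moments, with constants depending on $p$.

This dependence on $p$ is genuine. Let $f=1$ on the primes in $(\sqrt x,x]$, and $f=0$ on the other prime powers, so that $f(N)\in\{0,1\}$. For every $\lambda$ we have $|f(q)-\lambda\log q|\ge1/8$ either on all primes in $(x^{1/4},x^{1/2}]$ or on all primes in $(x^{1/2},x]$. So for large $x$ the independent model has a Poisson component, with $L_p$ norm at least $cp/\log p$.

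We will show that one further correction suffices, for all $f$ and all probability levels. If $|g(d)|\le t\log d/\log x$ for all prime powers $d$, then $|g(N)|\le t$. When studying deviations of size $t$ we therefore replace $g(d)$ by
$$g^t(d)=\Big(|g(d)|-t\,\frac{\log d}{\log x}\Big)_+.\tag{1.3}$$
Let $\varepsilon_q$ be independent random signs, and put
$$|||g|||_p=\inf\Big\{t>0:\prod_q\mathbb E|1+\varepsilon_qg^t(D_q)/t|^p\le e^p\Big\}.\tag{1.4}$$
Theorem 6.1 states that for every real additive $f$ and every $p\ge2$,
$$\|f(N)-\mathbb Ef(N)\|_p\approx\inf_\lambda\big\{|\lambda|\min(p,\log x)+|||f-\lambda\log|||_p\big\},\tag{1.5}$$
with absolute constants. For $p=2$ this is (1.2), and for $p\ge\log x$ it gives the maximal deviation of $f$ from its mean. Theorem 2.1 is the corresponding result for tails.

We prove both theorems more generally for $N$ uniform on the $y$-smooth integers up to $x$ (those with no prime factor above $y$), provided $y\ge(\log x)^{1+\delta}$. The constants then depend on $\delta$. For smooth integers, upper bounds on the variance go back to Alladi (1982), and de la Bretèche and Tenenbaum (2005a) obtained them in the wider range $2\le y\le x$. The uniform lower bound given here appears to be new even for $p=2$.

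The following notation is used from now on. We fix $\delta>0$ and assume
$$2\le y\le x,\qquad y\ge(\log x)^{1+\delta}.\tag{1.6}$$
The case $y=x$ is covered by $\delta=1$. Positive constants $c,C$, and those implicit in $\approx$, depend only on $\delta$ and may vary from line to line. We put $L=\log x$.

The set of $y$-smooth integers in $[1,w]$ is $S(w)$, its size is $\Psi(w)$, and $N$ is uniform on $S(x)$. The letter $q$ denotes a prime not exceeding $y$, and $\mathcal Q=\{q^k\le x:k\ge1\}$. For $d=q^k\in\mathcal Q$ we put $\rho(d)=\mathbb P(D_q=d)$. The *components* of an integer are the prime powers in its factorization. We set $g^t=0$ outside $\mathcal Q$. The *restriction* of $g$ to a subset of $\mathcal Q$ is the additive function equal to $g$ there and to $0$ on all other prime powers. The signs $\varepsilon_q$ are independent of everything else.

## 2. Two-sided tail estimates

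Let $(D_q^*)$ be independent, with $D_q^*$ distributed as $D_q$, and put
$$T_t(g)=\sum_q\varepsilon_qg^t(D_q^*).$$

**Theorem 2.1.** *Assume (1.6). Let $f$ be a real additive function, let $\mu$ be a median of $f(N)$, and put*
$$F(t)=\mathbb P(|f(N)-\mu|>t),$$
$$G(t)=\inf_{\lambda\in\mathbb R}\Big\{\mathbb P\big(|\lambda|\log(x/N)>t\big)+\mathbb P\big(|T_t(f-\lambda\log)|>t\big)\Big\}.$$
*There is a constant $C$, depending only on $\delta$, such that for all $t>0$,*
$$F(Ct)\le CG(t)\tag{2.1}$$
*and*
$$G(Ct)\le CF(t).\tag{2.2}$$

The proof occupies Sections 3–5. We will use three standard consequences of Lévy's inequality and the contraction principle (see Kwapień and Woyczyński (1992)). Let $Y_q\ge0$ be independent and $T=\sum\varepsilon_qY_q$. First,
$$\min\Big\{1,\sum\mathbb P(Y_q>t)\Big\}\le4\,\mathbb P(|T|>t).\tag{2.3}$$
Second, if $Z_q\ge0$ are independent, $K$ is a positive integer, and $\mathbb P(Y_q>s)\le K\,\mathbb P(Z_q>s)$ for all $s>0$, then
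$$\mathbb P(|T|>Kt)\le2K\,\mathbb P\Big(\Big|\sum\varepsilon_qZ_q\Big|>t\Big).\tag{2.4}$$
For $K=1$ this is the contraction principle, and the general case follows by distributing the indices at random among $K$ classes. In particular $G(t')\le2G(t)$ for $t'\ge t$. Third, if all $Y_q\le t$, then
$$\mathbb P(|T|>2jt)\le\big(4\,\mathbb P(|T|>t)\big)^j,\qquad j=1,2,\dots,\tag{2.5}$$
as one sees by stopping each time the partial sums have moved by more than $t$.

*Remark.* The variable $T_t$ is a sum of independent symmetric terms. Its tails are therefore estimated from both sides, in terms of the numbers $\rho(d)$ and $g^t(d)$, by (1.1) and Theorem 2.1 of Hitczenko and Montgomery-Smith (1998). Some restriction on $y$ is needed in our statement. If $y=2$ and $f(2^k)=1$ for $k\ge1$, then for fixed small $t$ we have $F(t)\to0$ as $x\to\infty$, while $G(t)$ stays away from $0$.

## 3. The independent model

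In this section $x\ge x_0$, where $x_0$ is a sufficiently large constant. By (1.6), $y$ is then large too. Put
$$\ell=\log y,\qquad u=L/\ell,\qquad\sigma=\ell\sqrt u,\qquad h=\ell/(2+\log u).$$
For $w\ge y$ define $\alpha(w)>0$ by $\sum_q\log q/(q^{\alpha(w)}-1)=\log w$. Write $\alpha=\alpha(x)$ and $\zeta=\prod_q(1-q^{-\alpha})^{-1}$.

The saddle point estimates of Hildebrand and Tenenbaum (1986), together with Dickman's theorem for bounded $u$, give in our range
$$y^{1-\alpha}\approx u\log2u,\qquad\Psi(x)\approx x^\alpha\zeta/\sigma.\tag{3.1}$$
Moreover, for $y\le w\le x$,
$$\Psi(dw)\le Cd^{\alpha(w)}\Psi(w)\quad(1\le d\le y),\qquad\Psi(w/d)\le Cd^{-\alpha(w)}\Psi(w)\quad(d\ge1).\tag{3.2}$$
The first inequality follows from their Theorem 3. The second is due to de la Bretèche and Tenenbaum (2005b, Théorème 2.4). With $\alpha_0=\delta/(2+2\delta)$, it follows from (1.6) and (3.1) that
$$\alpha_0\le\alpha\le2,\quad\tfrac12\le h\le\tfrac\ell2,\quad y^{1-\alpha}\approx\frac Lh,\quad\frac\ell h-C\le(1-\alpha)\ell\le\frac{C\ell}h.\tag{3.3}$$

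**Lemma 3.1.**

(a) *For $1\le w\le x$ and $d\ge1$ we have $\Psi(w/d)\le Cd^{-\alpha}\Psi(w)$. For $1\le d\le x$ we have $\Psi(x/d)\ge cd^{-C}\Psi(x)$.*

(b) *For $d=q^k\in\mathcal Q$ we have $d^{-C}\le\rho(d)\le Cd^{-\alpha}$ and $\rho(d)\ge c_kd^{-\alpha}$, where $c_k>0$ depends on $k$ and $\delta$.*

(c) *Fix $\theta>0$ and let $x$ be large in terms of $\theta$. For all $1\le w\le x$ and all $q$, at least $c_\theta\Psi(w)$ members of $S(w)$ are coprime to $q$ and have no component above $x^\theta$.*

*Proof.* For $w\ge y$, the first part of (a) follows from (3.2), since $\alpha(w)\ge\alpha$. For $w<y$ it follows from $\Psi(w)=\lfloor w\rfloor$ and $\alpha\le1+C/\ell$. In both cases we also get $\Psi(2w)\le C\Psi(w)$, and iterating this gives the second part.

Let $\Psi_q(w)$ count the members of $S(w)$ coprime to $q$. Then $\Psi(w)\le j\Psi_q(w)+\Psi(w/q^j)$. Taking $j$ to be a large constant gives $\Psi_q(w)\ge c\Psi(w)$. Hence $\rho(d)\approx\Psi(x/d)/\Psi(x)$, and (a) gives the first part of (b).

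For the second part, suppose $x/d\ge y$. By (3.1), $\alpha(w)\le\alpha+C_k/\ell$ for $x/d\le w\le x$, so we may apply the first inequality of (3.2) $k$ times. If $x/d<y$, then $u\le k+1$, so $d^{1-\alpha}\le C_k$, while $\Psi(x/d)\ge x/(2d)$.

For (c), suppose first that $y\le y':=x^{\theta\alpha_0/2}$. By (a), at most $Cyx^{-\theta\alpha}\Psi(w)=o(\Psi(w))$ members of $S(w)$ have a component above $x^\theta$, which suffices. If $y>y'$, apply this case to $y'$. By Dickman's theorem there are at least $c_\theta w$ integers up to $w$ that are $y'$-smooth. ∎

Let $\xi_q$ be independent, with $\mathbb P(\xi_q\ge k)=q^{-k\alpha}$ for $k\ge0$. Put $M=\prod q^{\xi_q}$, so that $\mathbb P(M=n)=n^{-\alpha}/\zeta$ for $y$-smooth $n$. For a set $J$ of primes write $M_J=\prod_{q\in J}q^{\xi_q}$ and $W_J=\log M_J$.

Number the primes up to $y$ in increasing order. The means $\log q/(q^\alpha-1)$ decrease with $q$, are at most $1/\alpha$, and add up to $L$. Hence, if $J$ consists of the primes whose index lies in one residue class modulo $b$, then
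$$|\mathbb EW_J-L/b|\le1/\alpha.\tag{3.4}$$
Let $I_1,I_2,I_3$ be these sets for $b=3$, and write $M_j,W_j$ for $M_{I_j},W_{I_j}$.

**Lemma 3.2.** *There is a constant $c_1>0$ such that for $j=1,2,3$:*

(a) $\mathbb P(|W_j-L/3|>v)\le Ce^{-cv^2/\sigma^2}$ *for* $0\le v\le L$;

(b) $\mathbb P(w\le W_j\le w+h)\le Ch/\sigma$ *for all* $w$;

(c) $\mathbb P(v-1<W_j-L/3\le v)\ge c\sigma^{-1}e^{-Cv^2/\sigma^2}$ *for* $|v|\le c_1L$.

*Proof.* Write $W=W_j$. For $|\beta-\alpha|\le1/\ell$, let $\mathbb P_\beta$ denote the model with $\beta$ in place of $\alpha$. It is an exponential tilt of $\mathbb P$. Under it $W$ is compound Poisson, with Lévy measure
$$\nu=\sum_{q\in I_j}\sum_{k\ge1}k^{-1}q^{-k\beta}\delta_{k\log q}.$$
By the prime number theorem,
$$\nu\big((s-\tfrac18,s]\big)\ge ce^{(1-\beta)s}/s\qquad(\ell/24\le s\le\ell).\tag{3.5}$$
By (3.3), each of the intervals $(\ell-h/4,\ell]$ and $(\ell-h,\ell-3h/4]$ therefore has $\nu$-mass at least $cu$. Also $\int s^2d\nu\le C\ell L=C\sigma^2$ and $\int s^3d\nu\le C\ell\sigma^2$. Thus $\operatorname{Var}_\beta W\approx\sigma^2$ for all these $\beta$. Since $L/\sigma^2=1/\ell$, Chernoff's bound gives (a).

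The characteristic function of $W$ satisfies $|\varphi(\tau)|=\exp(-\int(1-\cos\tau s)\,d\nu)$. If $|\tau|\le1/h$ and $s,s'$ lie in the two intervals above, one in each, then $|\tau|h/2\le|\tau(s-s')|\le1$. So $1-\cos\tau s\ge c\tau^2h^2$ throughout one of the intervals. We obtain
$$|\varphi(\tau)|\le\begin{cases}\exp(-c\sigma^2\tau^2),&|\tau|\le1/\ell,\\ \exp(-cu/(2+\log u)^2),&1/\ell\le|\tau|\le1/h.\end{cases}\tag{3.6}$$
Esseen's inequality (see Petrov (1975, Chapter III)) bounds the probability in (b) by $Ch\int_{|\tau|\le1/h}|\varphi|$. As $\sigma/h=\sqrt u\,(2+\log u)$, this proves (b).

For (c), put $w=L/3+v$. If $c_1$ is small, then $L/4\le w\le L/2$, and there is a $\beta$ with $\mathbb E_\beta W=w$ and
$$|\beta-\alpha|\le C(|v|+1)/\sigma^2\le1/\ell.$$
By Jensen's inequality, the density of the law of $W$ under $\mathbb P$ with respect to its law under $\mathbb P_\beta$ is at least $\exp((\beta-\alpha)(W-\mathbb EW))$. On $(w-1,w]$ this is at least $ce^{-Cv^2/\sigma^2}$. It remains to show that $\mathbb P_\beta(w-1<W\le w)\ge c/\sigma$.

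The compound Poisson identity $\mathbb E_\beta W\psi(W)=\int s\,\mathbb E_\beta\psi(W+s)\,d\nu(s)$ and (3.5) give
$$\mathbb P_\beta(w-1<W\le w)\ge\frac cL\,\mathbb E_\beta\Big[e^{(1-\beta)(w-W)}I(\ell/24\le w-W\le\ell)\Big].\tag{3.7}$$

Suppose first that $u$ is large. Choose an absolute constant $K$ such that
$$\psi(s)=(1-s^2/K^2)\Big(\frac{\sin(s/4)}{s/4}\Big)^4$$
has positive integral. Then $\psi\le I_{[-K,K]}$, and the Fourier transform of $\psi$ is supported in $[-1,1]$. Put $w'=w-\ell+Kh$. As $u\to\infty$ we have $\ell/\sigma\to0$, so the bound on $\int s^3d\nu$ shows that $(W-w')/\sqrt{\operatorname{Var}_\beta W}$ is asymptotically standard normal. Fourier inversion, (3.6) and dominated convergence give, uniformly in the other parameters,
$$\mathbb E_\beta\psi\Big(\frac{W-w'}h\Big)=(1+o(1))\frac{h\int\psi}{\sqrt{2\pi\operatorname{Var}_\beta W}}.$$
So for $u\ge u_0$, a large constant, the event $\ell-2Kh\le w-W\le\ell$ has probability at least $ch/\sigma$. On this event the integrand in (3.7) is at least $cL/h$, by (3.3). This gives the claim.

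Now let $u\le u_0$. Then $|1-\beta|\le C/\ell$ and $\sigma\approx L$, so we need only show that the event in (3.7) has probability at least $c$. Put $n=\lceil8w/\ell\rceil$ and $a=w/n\in[\ell/12,\ell/8]$. With probability at least $c$, exactly $n-1$ jumps lie in $[(1-1/u_0)a,a]$.

Independently, with probability at least $c$, the other jumps add up to at most $\ell/24$. Indeed, for a small constant $\eta$, Mertens' estimates show that the jumps above $\eta\ell$ have bounded total intensity, while the jumps below $\eta\ell$ have mean sum at most $C\eta\ell$. When both events occur, $\ell/24\le w-W\le\ell$. ∎

## 4. Proof of the upper bound

Let $\widetilde T_t(g)=\sum_q\varepsilon_qg^t(q^{\xi_q})$. We first compare $N$ with the model when $g$ is bounded on prime powers. The device of deleting a component with probability proportional to its logarithm is a form of Chebyshev's identity, and is traditional in this subject (cf. Ruzsa (1984)).

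**Lemma 4.1.** *Let $x\ge x_0$, and let $g$ be additive with $|g|\le t$ on $\mathcal Q$. There is a number $a$ such that for all $v>0$,*
$$\mathbb P(|g(N)-a|>6v+2t)\le C\,\mathbb P(|\widetilde T_t(g)|>v).$$

*Proof.* Given $N$, choose a component $d$ with probability $\log d/L$, and put $N_0=N/d$. With the remaining probability $\log(x/N)/L$, put $N_0=N$. Then for $m\in S(x)$,
$$\mathbb P(N_0=m)\le\frac{\vartheta(L-\log m)}{L\Psi(x)},\qquad\text{where}\quad\vartheta(s)=s+\sum_{d\in\mathcal Q,\ d\le e^s}\log d.$$
Chebyshev's estimates give $\vartheta(s)\le Ce^s$ for $0\le s\le\ell$. For $s>\ell$ they give $\vartheta(s)\le s+\sum_qs^2/\log q\le Cy(s/\ell)^2$. In both cases (3.3) yields
$$\vartheta(s)e^{-\alpha s}\le C(L/h)e^{-c|s-\ell|/h}.$$
Hence, by (3.1),
$$\frac{\mathbb P(N_0=m)}{\mathbb P(M=m)}\le\frac{C\sigma}h\exp\big(-c|L-\ell-\log m|/h\big).$$
Fix the part of $m$ composed of primes in $I_j$, and average the right side over the other two parts in the model. By Lemma 3.2(b) the average is at most $C$. So the law of the $I_j$-part of $N_0$ is at most $C$ times the law of $M_j$.

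Let $g'$ be the additive function equal to $\operatorname{sgn}(g)\,g^t$ on prime powers. Then $|g(N)-g'(N)|\le t$ and $|g'(N)-g'(N_0)|\le t$. If $a_j$ is a median of $g'(M_j)$, symmetrization and the contraction principle give
$$\mathbb P(|g'(M_j)-a_j|>2v)\le C\,\mathbb P(|\widetilde T_t(g)|>v).$$
Take $a=a_1+a_2+a_3$. ∎

*Proof of (2.1).* Fix $\lambda$ and $t$, put $g=f-\lambda\log$, and let $\gamma$ be the sum of the two probabilities in the definition of $G(t)$. It suffices to find $a$ with
$$\mathbb P(|f(N)-a|>Ct)\le C\gamma.\tag{4.1}$$
Indeed, either $C\gamma\ge1/2$, or (4.1) forces $|\mu-a|\le Ct$.

Suppose $x\le x_0$. We may assume $\gamma<1/(4x_0)$. Then $|\lambda|L\le t$, and (2.3) gives $|g|\le2t$ on $\mathcal Q$. Thus $|f(N)|\le Ct$.

Now let $x\ge x_0$ and $K=\lceil2/\alpha_0\rceil$. Let $\mathcal Q_1=\{d\in\mathcal Q:|g(d)|>2t\}$. Divide the remaining prime powers $q^k$ into $\mathcal Q_2$, where $k<K$, and $\mathcal Q_3$, where $k\ge K$. Let $g_i$ be the restriction of $g$ to $\mathcal Q_i$.

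Since $g^t>t$ on $\mathcal Q_1$, (2.3) gives $\mathbb P(g_1(N)\ne0)\le4\gamma$.

On $\mathcal Q_2$ we have $d^{-\alpha}\le C\rho(d)$, so (2.4) gives $\mathbb P(|\widetilde T_{2t}(g_2)|>Ct)\le C\gamma$. By Lemma 4.1, $g_2(N)$ is within $Ct$ of a constant, except with probability $C\gamma$.

Let $\phi$ be the additive function equal to $g^t$ on $\mathcal Q_3$ and to $0$ on other prime powers. Then $|g_3(N)|\le t+\phi(N)$. Let $n_0$ be the least integer with all components in $\mathcal Q_3$ and $\phi(n_0)>t$. (If there is none, then $\phi\le t$.) Requiring the components of $n_0$ to occur among the $D_q^*$ with positive signs, we get from Lemma 3.1(b) that
$$\gamma\ge\tfrac12\prod_{d\text{ a component of }n_0}\frac{\rho(d)}2\ge n_0^{-C}.$$
If $\phi(N)>3jt$, the components of $N$ in $\mathcal Q_3$ contain $j$ disjoint groups, each contributing more than $t$ to $\phi(N)$. Their product $D$ is then at least $n_0^j$. By Lemma 3.1(a),
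$$\mathbb P(D\ge w)\le Cw^{-\alpha/4}\prod_q\Big(1+\sum_{k\ge K}q^{-3k\alpha/4}\Big)\le Cw^{-\alpha/4}.$$
Taking $j$ to be a large constant gives $\mathbb P(\phi(N)>3jt)\le C\gamma$.

Finally, $|\lambda\log N-\lambda L|\le t$ except with probability $\gamma$. These four estimates prove (4.1). ∎

## 5. Proof of the lower bound

We prove a stronger statement, which will also give the lower bound for moments.

**Proposition 5.1.** *There is a constant $\gamma_0>0$ with the following property. If $t>0$, $0<\gamma\le\gamma_0$ and $F(t)\le\gamma$, then there are $\lambda\in\mathbb R$ and $0<t_*\le Ct$ such that $g=f-\lambda\log$ satisfies*
$$\mathbb P\big(|\lambda|\log(x/N)>Cv\big)+\sum_{d\in\mathcal Q,\ |g(d)|>Cv}\rho(d)\le C\big(F(v)+\gamma^{v/t}\big)\tag{5.1}$$
*for all $v\ge t$, and*
$$\mathbb P(|T_{t_*}(g)|>t_*)\le C\gamma.\tag{5.2}$$

Taking $v=t$ gives (2.2) when $F(t)\le\gamma_0$. Otherwise (2.2) is trivial, since $G\le1$.

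*Proof.* We take $\gamma_0<1/x_0$, and decrease it finitely many times below. If $x\le x_0$, then $F(t)=0$. Since $f(1)=0$, we get $|f|\le2t$ on $S(x)$, and $\lambda=0$ works. So let $x\ge x_0$.

**Step 1. Finding $\lambda$.** We will find $\lambda$ with $|\lambda|\le Ct$, a constant $\theta>0$, and numbers $a_j$ such that
$$\mathbb P\big(|g(M_j)-a_j|>Ct,\ |W_j-L/3|\le\theta L\big)\le C\gamma^c,\qquad j=1,2,3.\tag{5.3}$$

Call $n\in S(x)$ *exceptional* if $|f(n)-\mu|>t$. By (3.1),
$$\mathbb P(e^{-4}x<M\le x,\ M\text{ exceptional})\le C\gamma/\sigma.\tag{5.4}$$
Let $r$ be the largest even integer not exceeding $2\theta\min\{L,\sigma\sqrt{\log(1/\gamma)}\}$, where $\theta$ is a small constant. Then $r\ge\theta\sigma$, and $r$ is large.

For an integer $i$, let $\Gamma_j(i)$ be the set of integers $m$ composed of primes in $I_j$ with $i-1<\log m-L/3\le i$. For small enough $\theta$, Lemma 3.2(c) gives
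$$\mathbb P(M_j\in\Gamma_j(i))\ge\kappa:=c\gamma^{1/10}/\sigma\qquad(|i|\le4r).$$
Let $U_j(i)$ be independent, with the law of $M_j$ conditioned on $\Gamma_j(i)$.

Consider pairs $(m,i)$ with $|i|\le r$ and $m\in\Gamma_1(i-1)\cup\Gamma_1(i)$. For $|k|\le3r$ the product
$$m\,U_2(k)\,U_3(-i-k)\tag{5.5}$$
lies in $(e^{-4}x,x]$. Call $(m,i)$ *good* if, for an independent uniform integer $k\in[-3r,3r]$, this product is exceptional with probability at most $1/100$. Otherwise call it *bad*. The product determines $m$, $i$ and $k$. So (5.4) gives
$$\sum_{(m,i)\text{ bad}}\mathbb P(M_1=m)\le\frac{C\gamma}{\sigma r\kappa^2}\le C\gamma^{4/5}.\tag{5.6}$$
Dividing by $\kappa$, we get
$$\sum_i\mathbb P\big((U_1(i),i)\text{ or }(U_1(i),i+1)\text{ is bad}\big)\le C\gamma^{7/10}r\le r/100.\tag{5.7}$$
Hence all but at most $r/100$ indices in $[-r,r]$ occur in good pairs, and some $m$ forms good pairs with two consecutive indices.

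Suppose that $(m_s,i_s)$, $1\le s\le4$, are good and $i_1+i_2=i_3+i_4$. Choose $k$ uniformly in $[-r,r]$ and put $k'=k+i_1-i_3$. Form the products (5.5) using $k$ for $s=1,4$ and $k'$ for $s=2,3$. Each is exceptional with probability at most $3/100$, so there is an outcome in which none is. Products $1,4$ share their second factor, as do products $2,3$. Products $1,3$ share their third factor, as do products $2,4$. By additivity,
$$|f(m_1)+f(m_2)-f(m_3)-f(m_4)|\le4t.\tag{5.8}$$

We now use the doubling argument of Hyers (1941). For $0\le k\le r$ choose good pairs $(m,i)$ and $(m',i+k)$, and put $\Delta(k)=f(m')-f(m)$. By (5.8), any other choice changes this by at most $4t$. If $k,k'\ge0$ and $k+k'\le r$, there is an $i$ such that $i$, $i+k$ and $i+k+k'$ all occur in good pairs. Therefore
$$|\Delta(k+k')-\Delta(k)-\Delta(k')|\le12t.$$
Put $\lambda_1=\Delta(r)/r$, $E(k)=\Delta(k)-\lambda_1k$ and $E^*=\max|E|$. Since $|E(k)+E(r-k)|\le12t$, some $k\le r/2$ has $|E(k)|\ge E^*-12t$. Then $E^*\ge|E(2k)|\ge2E^*-36t$, so $E^*\le36t$.

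Any two good pairs can be joined through good pairs in at most three steps, each changing the index by at most $r$. Hence, for some $b_1$,
$$|f(m)-\lambda_1i-b_1|\le Ct\quad\text{for all good }(m,i).\tag{5.9}$$
Using an $m$ that is good with two consecutive indices, we get $|\lambda_1|\le Ct$.

Permuting $I_1,I_2,I_3$ gives notions of good pairs, and numbers $\lambda_j,b_j$, for $j=2,3$. To compare the slopes, choose integers $i_1,i_2$ independently and uniformly in $[-r/2,r/2]$, and put $i_3=-i_1-i_2$. By (5.7), each pair $(U_j(i_j),i_j)$ is bad with probability at most $1/100$. The probability that the first pair is good but $\prod_jU_j(i_j)$ is exceptional is at most $6/100$. So
$$|(\lambda_1-\lambda_3)i_1+(\lambda_2-\lambda_3)i_2+b_1+b_2+b_3-\mu|\le Ct$$
for at least nine tenths of the points $(i_1,i_2)$. Considering a suitable row and column gives $|\lambda_j-\lambda_1|\le Ct/r$.

Put $\lambda=\lambda_1$. By (5.6) and (5.9), inequality (5.3) holds with $r$ in place of $\theta L$. If $r<\theta L$, then $r\ge\theta\sigma\sqrt{\log(1/\gamma)}$, and Lemma 3.2(a) gives $\mathbb P(|W_j-L/3|>r)\le C\gamma^c$. This proves (5.3).

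**Step 2. Removing the constraint on size.** Put $B=\theta L/2$ and $z=e^{B/4}=x^{\theta/8}$. Let $g_0$ be the restriction of $g$ to $\{d\le z\}$. We will show that for some $0<t_1\le t_2\le Ct$,
$$\mathbb P(|\widetilde T_{t_1}(g_0)|>t_2)\le C\gamma^c.\tag{5.10}$$

Let $b$ be a large constant integer. Let $J\subset I_j$ consist of the primes whose index lies in one residue class modulo $3b$. By (3.4), $\mathbb EW_J\le L/b$. Lemma 3.2(c) gives $\mathbb P(|W_j-L/3|\le B/2)\ge c$. For large $b$, Markov's inequality then gives
$$\mathbb P(|W_{I_j\setminus J}-L/3|\le B)\ge c/2.$$
Fixing a suitable value of $M_{I_j\setminus J}$ in (5.3), we find $a_J$ with
$$\mathbb P(|g(M_J)-a_J|>Ct,\ W_J\le B)\le C\gamma^c.$$

Let primed variables denote independent copies. Exchanging any of the $\xi_q$ with $\xi_q'$ preserves $W_J+W_J'$. So, with $t_0=Ct$,
$$\mathbb P\Big(\Big|\sum_{q\in J}\varepsilon_q\big(g(q^{\xi_q})-g(q^{\xi_q'})\big)\Big|>t_0,\ W_J+W_J'\le B\Big)\le C\gamma^c.\tag{5.11}$$
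Put $t_1=16t_0L/B$ and
$$\mathcal A=\{d\in\mathcal Q:d\le z,\ |g(d)|>t_1\log d/L\}.$$
Define $Z_q=d$ if $\{q^{\xi_q},q^{\xi_q'}\}=\{1,d\}$ with $d\in\mathcal A$, and $Z_q=1$ otherwise. Let $V=\sum_{q\in J}\log Z_q$. Since $\mathbb P(Z_q=1)\ge c$, for large $b$ we have
$$\mathbb E\big(W_J+W_J'-V\,\big|\,(Z_q)\big)\le CL/b\le B/8,\qquad\mathbb EV\le B/16.$$
Thus, given $(Z_q)$, we have $W_J+W_J'-V\le B/4$ with probability at least $1/2$.

Let $\psi$ be any function with $\psi(1)=0$ and $|\psi|\le|g|$ on $\mathcal A$. Applying the contraction principle to (5.11), conditionally on $\xi$ and $\xi'$, we get
$$\mathbb P\Big(\Big|\sum_{q\in J}\varepsilon_q\psi(Z_q)\Big|>t_0,\ V\le\tfrac34B\Big)\le C\gamma^c.\tag{5.12}$$

First take $\psi(d)=t_1\log d/L$. After one more symmetrization this gives
$$\mathbb P\big(|V-V'|>\tfrac18B,\ V+V'\le\tfrac34B\big)\le C\gamma^c.\tag{5.13}$$
If $V>B/4$, stop the partial sums of $V$ when they first exceed $B/4$. At that time they are at most $B/2$. With conditional probability at least $1/4$, the sum of the remaining terms and $V'$ are both at most $B/8$, and then the event in (5.13) occurs. Hence $\mathbb P(V>B/4)\le C\gamma^c$, and the condition on $V$ can be dropped from (5.12).

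Now take $\psi=g_0^{t_1}$, which is supported on $\mathcal A$. For $d\in\mathcal A$ we have $\mathbb P(q^{\xi_q}=d)\le C\,\mathbb P(Z_q=d)$. Applying (2.4) and summing over the $3b$ sets $J$ proves (5.10).

**Step 3. The regular components.** Put $t_3=2t_2$. Call $d\in\mathcal Q$ *regular* if $d\le z$ and $|g(d)|\le t_3$. Call an integer regular if all its components are. By (5.10) and (2.3),
$$\sum_{d\le z,\ d\text{ irregular}}d^{-\alpha}\le C\gamma^c,\tag{5.14}$$
where $d$ runs over $\mathcal Q$. Let $g_1$ and $g_2$ be the restrictions of $g$ to the regular and the irregular prime powers. By (5.10), the contraction principle and (2.5), for small $\gamma_0$ we have
$$\mathbb P(|\widetilde T_{t_3}(g_1)|>2jt_3)\le\gamma^{cj},\qquad j=1,2,\dots.\tag{5.15}$$
Lemma 4.1 now gives an $a$ with $\mathbb P(|g_1(N)-a|>Cv)\le C\gamma^{v/t}$ for all $v\ge t$. So the function $R=f-g_1=\lambda\log+g_2$ satisfies
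$$\mathbb P(|R(N)-(\mu-a)|>Cv)\le\eta,\qquad\text{where }\eta=F(v)+C\gamma^{v/t}\le C\gamma.\tag{5.16}$$

**Step 4. The irregular components.** By Lemma 3.1(a),(c) and (5.14), there is a constant $c_2>0$ such that, for every $1\le w\le x$ and every $q$, at least $c_2\Psi(w)$ members of $S(w)$ are regular and coprime to $q$. On regular integers $R=\lambda\log$.

By Lemma 3.1(a), with probability at least $c_2/2>\eta$ the integer $N$ is regular and $\log(x/N)\le C$. Since $|\lambda|\le Ct$, (5.16) forces $|\mu-a-\lambda L|\le Cv$. Thus
$$\mathbb P(|R(N)-\lambda L|>v_1)\le\eta\tag{5.17}$$
for some $v_1$ with $t_3\le v_1\le Cv$.

The set of $n\in S(x)$ with $|\lambda|\log(x/n)>v_1$ is either empty or of the form $S(w)$. Its regular members belong to the event in (5.17). Hence
$$\mathbb P(|\lambda|\log(x/N)>v_1)\le\eta/c_2,$$
and consequently $\mathbb P(|g_2(N)|>2v_1)\le C\eta$.

Suppose $d\in\mathcal Q$ and $|g(d)|>2v_1$, so that $d$ is irregular. Consider the integers $dn$ with $n\in S(x/d)$ regular and coprime to $d$. There are at least $c_2\Psi(x/d)\ge c_2\rho(d)\Psi(x)$ of them, and $g_2(dn)=g(d)$ for each. Different $d$ give different integers, since $d$ is the only irregular component. Therefore $\sum_{|g(d)|>2v_1}\rho(d)\le C\eta$, which completes the proof of (5.1).

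It remains to prove (5.2). Take $v=t$, let $t_*\ge16v_1/\theta$, and divide the terms of $T_{t_*}(g)$ into four kinds according to the value $d$ of $D_q^*$.

- Terms with $|g(d)|>2v_1$ occur with probability at most $C\gamma$.
- Terms with $|g(d)|\le2v_1$ and $d>z$ vanish, by (1.3).
- Terms with $d\le z$ irregular and $|g(d)|\le2v_1$ have expected number at most $C\gamma^c$, by (5.14). By independence, $j$ or more of them occur with probability at most $(C\gamma^c)^j$. For a large constant $j$ this is at most $C\gamma$.
- The regular terms add up to at most $Ct$ in absolute value, except with probability $C\gamma$. This follows from (5.15) and (2.4), since $\rho(d)\le Cd^{-\alpha}$.

These bounds do not depend on $t_*$. So (5.2) holds when $t_*$ is a sufficiently large constant multiple of $t$. ∎

## 6. Moment estimates via tail estimates

**Theorem 6.1.** *Assume (1.6). For every real additive function $f$ and every $p\ge2$,*
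$$\|f(N)-\mathbb Ef(N)\|_p\approx\inf_{\lambda\in\mathbb R}\big\{|\lambda|\min(p,\log x)+|||f-\lambda\log|||_p\big\},$$
*where $|||\cdot|||_p$ is given by (1.4). The constants depend only on $\delta$, and are absolute when $y=x$.*

*Proof.* The left side is comparable to $\|f(N)-\mu\|_p$. By Lemma 3.1(a), or trivially if $x\le x_0$,
$$\|\log(x/N)\|_p\approx\min(p,L).$$
Both $\|T_t(g)\|_p$ and the product in (1.4) are nonincreasing in $t$. So Latała's inequality (1.1) gives
$$|||g|||_p\approx\inf_{t>0}\big\{t+\|T_t(g)\|_p\big\}.\tag{6.1}$$

For the upper bound, fix $\lambda$ and $t$, and put $g=f-\lambda\log$. For $v\ge t$, (2.1) and the contraction principle give
$$F(Cv)\le C\big\{\mathbb P(|\lambda|\log(x/N)>v)+\mathbb P(|T_t(g)|>v)\big\}.$$
Integrating against $pv^{p-1}dv$, we obtain
$$\|f(N)-\mu\|_p\le C\big\{|\lambda|\min(p,L)+t+\|T_t(g)\|_p\big\}.$$

For the lower bound, we may assume that $f$ does not vanish identically on $S(x)$. Let $\gamma_1\le\min(\gamma_0,e^{-2})$ be a small constant, and put
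$$t=\gamma_1^{-1}\|f(N)-\mu\|_p,\qquad\gamma=\gamma_1^p.$$
Then $F(t)\le\gamma$. Let $\lambda$, $g$ and $t_*$ be given by Proposition 5.1. Since $\int_t^\infty pv^{p-1}\gamma^{v/t}dv\le t^p$, integrating (5.1) gives
$$|\lambda|\min(p,L)+\big\|\max_q|g(D_q^*)|\big\|_p\le Ct.\tag{6.2}$$

Hoffmann-Jørgensen's inequality (Ledoux and Talagrand (1991, Proposition 6.8)) states that, for independent symmetric $X_q$,
$$\mathbb E\Big|\sum X_q\Big|^p\le2\cdot3^p\big(\mathbb E\max|X_q|^p+s^p\big)\quad\text{whenever}\quad\mathbb P\Big(\Big|\sum X_q\Big|>s\Big)\le\frac1{8\cdot3^p}.$$
By (5.2), if $\gamma_1$ is small enough this applies to $T_{t_*}(g)$ with $s=t_*$. Together with (6.2) it gives $\|T_{t_*}(g)\|_p\le Ct$. By (6.1), $|||g|||_p\le Ct$, and (6.2) completes the proof. ∎

*Remark.* For $p=2$ the correction (1.3) has no effect on the order of magnitude, because $\sum_d\rho(d)(\log d/L)^2\le\mathbb E\log N/L\le1$. Hence, throughout the range (1.6),
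$$\operatorname{Var}f(N)\approx\inf_\lambda\Big\{\lambda^2+\sum_{d\in\mathcal Q}\rho(d)\big(f(d)-\lambda\log d\big)^2\Big\}.$$
This extends Ruzsa's formula (1.2) to smooth integers.
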